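# Heteroscedastic Errors-in-Variables Regression When the Covariate Distribution Varies Between Observations

Claude

*Autonomous unpublished manuscript*

Delaigle and Meister found the optimal rate for estimating a regression function at a point when the measurement errors have known but different distributions. Their model gives every true covariate the same density. We ask how much of their theory survives when this density may change with the error distribution. With one covariate their estimator can be inconsistent, but under their monotonicity condition on the errors a reweighted estimator recovers their rate. Under their weaker conditions for consistency, no consistent estimator need exist. With $d\ge2$ covariates the rate can be lost even for normal errors. For bounded, observed covariance matrices drawn from a known rotation-invariant law, we determine the pointwise minimax risk over Hölder classes of order $\beta$ up to logarithmic factors. The upper bound assumes $4\beta\ge d^2-3d-2$, which always holds if $d\le3$. Truncated Wishart matrices give a strictly slower polynomial rate than under a common density. For a randomly rotated matrix of rank $r$, with $1\le r<\min(d,\beta)$, the optimal root mean squared error changes from order $n^{-\beta/(2\beta+d+r)}$ to exact order $(\log n)^{-\beta}$.

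KEY WORDS: Covariate shift; Deconvolution; Double robustness; Errors-in-variables; Heteroscedastic contamination; Minimax lower bound.

## 1. INTRODUCTION

We wish to estimate a regression function $m$ at a point from independent pairs $(W_j,Y_j)$, $j=1,\dots,n$, where

$$Y_j=m(X_j)+\eta_j,\qquad W_j=X_j+U_j,\qquad E(\eta_j\mid X_j)=0,\qquad X_j\sim f_j. \tag{1}$$

The error $U_j$ is independent of $(X_j,Y_j)$ and has a known characteristic function $\varphi_j$. The design densities $f_j$ are unknown. If neither $\varphi_j$ nor $f_j$ depends on $j$, this is the problem of Fan and Truong (1993); see also Fan and Masry (1992) and Delaigle, Fan, and Carroll (2009).

Delaigle and Meister (2007) allowed $\varphi_j$ to vary. At frequency $t$, their estimator gives observation $j$ a weight proportional to $|\varphi_j(t)|^2$. They proved, under a monotonicity condition, that the optimal rate is determined by

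$$\sum_{j=1}^n|\varphi_j(t)|^2. \tag{2}$$

Delaigle and Meister (2008) treated density estimation, and Thiam (2026) added an error-free covariate. All three articles assume that $f_1=\dots=f_n$.

The usual sources of heteroscedasticity make this assumption doubtful. Laboratories and studies that measure differently tend also to sample different populations. In astronomy, where each object comes with its own error covariance matrix (Bovy, Hogg, and Roweis 2011), precision is often related to the quantity measured. Chen (2022) studied such dependence in empirical Bayes problems.

Without measurement error, different designs do no harm at a point where all of them are bounded below, and work on covariate shift concentrates on weak overlap (Kpotufe and Martinet 2021; Zamolodtchikov 2026). With measurement error, Zhao, Liu, and Wang (2026) studied the transfer of an unknown error law between populations. We know of no minimax theory for model (1) with known errors and varying designs.

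In Section 2 we treat a single covariate. The rate of Delaigle and Meister survives under their monotonicity condition, although their estimator must be changed. Their consistency theorem does not survive: we give an example in which (2) is as large as for Laplace errors and no estimator is consistent. The difficulty arises when different observations are informative about different frequencies.

With several covariates this happens already for normal errors, since an observation can be accurate in one direction and poor in another. Section 3 contains our main result. For bounded covariance matrices it identifies the quantity that replaces (2) and proves a lower bound. An estimator attains the bound up to logarithmic factors when the law of the matrices is rotation invariant and, for $d\ge4$, the functions are smooth enough. In Section 4 we compute the rates in two examples. The lower bounds hold although all designs are smooth, bounded below near the point of interest, and uniformly within $o(1)$ of one density. Proofs are in the Appendix.

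## 2. THE CASE OF A SINGLE COVARIATE

We first fix notation in any dimension $d$. We estimate $m(0)$. Let $\beta>0$ and let $\ell$ be the largest integer below $\beta$. The Hölder norm of a function on a ball is the maximum of the suprema of its derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of its derivatives of order $\ell$.

**Condition A.**

(A1) On the unit ball, $m$ and every design density have Hölder norm at most $B$, and every design density is at least $1/B$.

(A2) On $\mathbb R^d$, $|m|$, the design densities, and the conditional second moments of the responses are at most $B$.

Throughout, $B$ is a constant that is sufficiently large in terms of $\beta$ and $d$, and $n$ is large. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

We write $g^{\rm ft}(t)=\int e^{it\cdot x}g(x)\,dx$ and call the support of $g^{\rm ft}$ the spectrum of $g$. Let $K^{\rm ft}$ be smooth and radial, equal to 1 for $|t|\le1$ and to 0 for $|t|\ge2$. Put $K_T(x)=T^dK(Tx)$. If $g$ is bounded and has bounded Hölder norm on the unit ball, then it differs from its Taylor polynomial at 0 by at most $C|x|^\beta$ on all of $\mathbb R^d$. Since $K$ reproduces polynomials, for $T\ge1$ and $|\gamma|\le\ell$,

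$$(-1)^{|\gamma|}\int g\,\partial^\gamma K_T=\partial^\gamma g(0)+O(T^{|\gamma|-\beta}). \tag{3}$$

Now let $d=1$. Suppose that half of the observations have Laplace errors and design $f_L$, and that the other half have normal errors and design $f_N$. Define the Schwartz function $\varpi$ by $\varpi^{\rm ft}=|\varphi_N|^2/(|\varphi_N|^2+|\varphi_L|^2)$. For bandwidths with $h\to0$ and $nh^5\to\infty$, the numerator and denominator of the estimator of Delaigle and Meister converge to $(m^ef_L)(0)+\int\varpi m^e(f_N-f_L)$, with $e=1$ and $e=0$, respectively. Its asymptotic bias is therefore

$$\frac{\int\varpi\,\{m-m(0)\}(f_N-f_L)}{f_L(0)+\int\varpi\,(f_N-f_L)},$$

which in general is not 0.

The remedy is to use weights that do not depend on frequency. Put $w_j=\min_{|t|\le2T}|\varphi_j(t)|^2$ and discard the observations with $w_j=0$. For the others let $g_j^{\rm ft}(t)=K^{\rm ft}(t/T)/\varphi_j(-t)$, and define

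$$S_e=\frac{\sum_jw_jY_j^eg_j(W_j)}{\sum_jw_j},\qquad \tilde m=\frac{S_1}{\max(S_0,1/B)}. \tag{4}$$

**Proposition 1.** In model (1) with $d=1$, under Condition A and for $T\ge1$,

$$E|\tilde m-m(0)|^2\le CT^{-2\beta}+CT\Big/\sum_jw_j.$$

Condition C of Delaigle and Meister (2007) provides decreasing envelopes $\overline\varphi_j$ such that $\min_{|t|\le a/c_2}|\varphi_j(t)|\ge c_1\overline\varphi_j(a)$ for large $a$. Their Theorem 2 gives the optimal rate $a_n^{-\beta}$ for a common design, where $\sum_j\overline\varphi_j(a_n)^2\asymp a_n^{2\beta+1}$. Proposition 1 with $T=a_n/(2c_2)$ gives the same rate for varying designs.

Their consistency theorem asks much less of the errors. It requires that one $\varphi_j$ has no zeros and that (2) diverges almost everywhere. This theorem cannot be extended by any choice of estimator.

**Proposition 2.** Let $d=1$. There is a sequence of symmetric error densities such that $\varphi_1$ has no zeros,

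$$\sum_{j=1}^n|\varphi_j(t)|^2\ge cn(1+t^2)^{-2}\quad\text{for all }t\text{ and }n,$$

and no estimator of $m(0)$ is consistent in every model (1) that satisfies Condition A. This remains true if only two different design densities are allowed.

With these errors and a common design, the estimator of Delaigle and Meister converges at the rate $n^{-\beta/(2\beta+5)}$, by their Lemma A.1.

## 3. THE CASE OF SEVERAL COVARIATES AND NORMAL ERRORS

Let $(\Sigma_j,X_j,Y_j)$ be independent and identically distributed, with

$$\Sigma_j\sim\mu,\qquad X_j\mid\Sigma_j\sim f_{\Sigma_j},\qquad E(Y_j\mid X_j,\Sigma_j)=m(X_j),\qquad W_j=X_j+\Sigma_j^{1/2}Z_j. \tag{5}$$

The $Z_j$ are standard normal vectors in $\mathbb R^d$, independent of everything else. We observe $(\Sigma_j,W_j,Y_j)$. The law $\mu$ is known, may depend on $n$, and is concentrated on symmetric matrices with eigenvalues in $[0,1]$. Given the matrices, this is model (1) with $f_j=f_{\Sigma_j}$. We write $s_1\le\dots\le s_d$ for the square roots of the eigenvalues of $\Sigma$.

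The minimax risk is

$$R_n=\inf_{\hat m}\ \sup\ \{E|\hat m-m(0)|^2\}^{1/2},$$

where the supremum is over all models (5) that satisfy Condition A, with second moments taken given $(X_j,\Sigma_j)$. We write $R_n^0$ for the same risk when $f_\Sigma$ is not allowed to depend on $\Sigma$. The argument of Delaigle and Meister gives the following benchmark.

**Proposition 3.** If $\Phi(t)=E\exp(-t'\Sigma t)\asymp(1+|t|)^{-\nu}$ for some $\nu>0$, then $R_n^0\asymp n^{-\beta/(2\beta+d+\nu)}$.

### 3.1 Estimation Procedure

Assume in this subsection that $\mu$ is rotation invariant, meaning that $O\Sigma O'\sim\mu$ for every orthogonal $O$. We can then write $\Sigma_j=O_j\,{\rm diag}(s_{j1}^2,\dots,s_{jd}^2)\,O_j'$, where $O_j$ has the Haar distribution and is independent of the eigenvalues. To obtain $O_j$, draw it from its conditional law given $\Sigma_j$. This randomization can be averaged out without increasing the risk.

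We estimate $m$ one frequency band at a time. Fix $\rho\ge1$ and $T=L_1\ge\dots\ge L_d=L\ge1$, and put

$$v=\prod_{i=1}^d\frac{L_i}{T},\qquad \mathcal E=\{\Sigma:\ s_i\le\rho/L_i\text{ for all }i\}.$$

Assume $\mu(\mathcal E)>0$. Let $k=K_T-K_{T/2}$; when $L=T$ we also allow $k=K_T$. We estimate $\int km$ in four steps.

1. *Group the observations by orientation.* Partition the orthogonal group into cells $\mathcal O_\alpha$ with diameter at most $L/T$ in operator norm and Haar measure $w_\alpha\ge c(L/T)^{d(d-1)/2}$. The Voronoi cells of a maximal $L/(2T)$-separated set have these properties. Let $I_{j\alpha}$ indicate that $\Sigma_j\in\mathcal E$ and $O_j\in\mathcal O_\alpha$. Let $f_\alpha$ be the density of $X_j$ given $I_{j\alpha}=1$. As a mixture of the $f_\Sigma$, it satisfies Condition A.

2. *Split the kernel among the groups.* Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$. Put $G(t)=\prod_i\chi(t_i/L_i)$ and $\bar G(t)=\int G(O't)\,dO$. Define
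$$k_O^{\rm ft}(t)=k^{\rm ft}(t)\,G(O't)/\bar G(t),\qquad k_\alpha=\int_{\mathcal O_\alpha}k_O\,dO,$$
with $k_O^{\rm ft}=0$ outside the spectrum of $k$. Then $\sum_\alpha k_\alpha=k$.

3. *Compute pilot polynomials.* Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$. For a Schwartz function $g$ with compact spectrum, let $g_\Sigma^{\rm ft}(t)=g^{\rm ft}(t)e^{t'\Sigma t/2}$. On each subsample,
$$S_{\alpha,e}(g)=\frac1{n'\mu(\mathcal E)w_\alpha}\sum_jI_{j\alpha}Y_j^e\,g_{\Sigma_j}(W_j),\qquad e=0,1,$$
is unbiased for $\int gm^ef_\alpha$. With $g=(-1)^{|\gamma|}\partial^\gamma K_L$ and $|\gamma|\le\ell$, this estimates the derivatives at 0 of $f_\alpha$ and $mf_\alpha$. Truncate each estimate to the range allowed by (A1). The quotient rule then gives estimates $P_\alpha$ and $Q_\alpha$ of the Taylor polynomials of degree $\ell$ of $m$ and $1/f_\alpha$. Use the first subsample for $P_\alpha$ and the second for $Q_\alpha$.

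4. *Correct the pilot.* From the third subsample compute
$$\hat M(k)=\sum_\alpha\Big\{\int k_\alpha P_\alpha+S_{\alpha,1}(k_\alpha Q_\alpha)-S_{\alpha,0}(k_\alpha Q_\alpha P_\alpha)\Big\}. \tag{6}$$

With $T_i=2^iT_0$, our estimator of $m(0)$ is

$$\hat m=\hat M(K_{T_0})+\sum_{i=1}^I\hat M(K_{T_i}-K_{T_i/2}), \tag{7}$$

where $L_2,\dots,L_d$ are chosen separately for each term.

The conditional bias of (6) involves only the product of the errors of the two pilots. This device and the sample splitting come from doubly robust estimation (Robins, Li, Tchetgen, and van der Vaart 2008; Kennedy 2023). Splitting frequency bands by direction is familiar in tomography (Candès and Donoho 2002).

### 3.2 Theoretical Properties

For $T\ge1$ put

$$v_T(\Sigma)=\prod_{i=1}^d\min\{1,(Ts_i)^{-1}\}.$$

Up to constants, this is the fraction of the ball $|t|\le T$ on which $t'\Sigma t\le1$. We call $\Sigma$ *usable* at accuracy $\varepsilon$ and frequency $T$ if

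$$s_1\le1/T\qquad\text{and}\qquad s_d^\beta\le\varepsilon T^\beta v_T(\Sigma). \tag{8}$$

Define $J_n(\varepsilon,T)=nE\{v_T(\Sigma)\,1(\Sigma\text{ is usable})\}$ and

$$\varepsilon_n=\sup\big\{\varepsilon\in(0,1]:\ \varepsilon^2J_n(\varepsilon,T)\le T^d\text{ for some }T\in[\varepsilon^{-1/(2\beta)},\varepsilon^{-1/\beta}]\big\}. \tag{9}$$

**Theorem 1.** Consider model (5) under Condition A. The following hold with constants that depend only on $\beta$, $d$, and $B$.

(a) If $\mu$ is rotation invariant and $4\beta\ge d^2-3d-2$, then
$$R_n\le C\varepsilon_n(\log n)^d.$$

(b) For every $\mu$, $\beta$, and $d$,
$$R_n\ge c\,\varepsilon_n(\log n)^{-\beta-1}.$$

Without the second inequality in (8), $J_n$ would play the role of (2). That inequality is the cost of varying designs, and it can be read as follows. A bump in $m$ of height $\varepsilon$ and width $1/T$ is reduced by the error to height about $\varepsilon v_T(\Sigma)$. The function $m$ may also contain a ripple of height $s_d^\beta$, and $f_\Sigma$ a ripple of height $T^{-\beta}$, both too fine to be seen along the direction of largest error. Their product has a visible part of height $s_d^\beta T^{-\beta}$. When this exceeds $\varepsilon v_T(\Sigma)$, the design can cancel the bump.

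The proof of part (b) constructs one regression function that permits this cancellation for all such $\Sigma$ at once. Under one of its two hypotheses the designs are exactly equal, so a preliminary test of equality cannot avoid the loss. A related deterministic phenomenon is Boman's (1993) example of a weighted Radon transform that is not injective; we do not use his construction.

## 4. EXPLICIT RATES

### 4.1 Wishart Covariance Matrices

**Theorem 2.** Let $\mu$ be the standard Wishart law with an integer number $\nu\ge d$ of degrees of freedom, conditioned on $s_d\le1$. Put

$$H=\max_{0\le r\le d-1}\frac{r(\nu+d-r-1)}{r+\beta},\qquad \kappa=\max\Big\{d(\nu+1)-\beta H,\ \frac{d(\nu+1)}2\Big\},$$

where $r$ runs over integers. Then $R_n^0\asymp n^{-\beta/(2\beta+d+\nu)}$, whereas

$$R_n\ge n^{-\beta/(2\beta+\kappa)}(\log n)^{-C}.$$

If $4\beta\ge d^2-3d-2$, then also $R_n\le Cn^{-\beta/(2\beta+\kappa)}(\log n)^d$. We have $\kappa=d+\nu$ when $d=1$, and $\kappa>d+\nu$ when $d\ge2$.

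For $d=2$ the formula becomes $\kappa=2+\nu+\nu/(\beta+1)$. For example, $\beta=2$ and $\nu=3$ give the rate $n^{-2/9}$ for a common design and, up to logarithms, $n^{-1/5}$ for varying designs. A kernel estimator restricted to observations that are accurate in every direction has the risk bound $n^{-1/6}$. Thus observations that are accurate in only one direction keep part of their value.

### 4.2 Singular Covariance Matrices

When no observation is accurate in every direction, the loss is much larger, and we can find its exact order.

**Theorem 3.** Let $\Sigma=OSO'$, where $O$ has the Haar distribution and $S$ is a fixed diagonal matrix with entries in $[0,1]$ and rank $r$, $1\le r\le d-1$. Then $R_n^0\asymp n^{-\beta/(2\beta+d+r)}$, whereas

$$R_n\asymp\begin{cases}(\log n)^{-\beta}&\text{if }\beta>r,\\[2pt] (\log n)^{-\beta(\beta+r)/(2r)}&\text{if }\beta<r.\end{cases}$$

If $\beta=r$, then $c\le R_n(\log n)^\beta\le C\log\log n$.

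The classical rate for identically distributed normal errors is $(\log n)^{-\beta/2}$ (Fan and Truong 1993). With a common design, random orientation of a singular error turns this into a polynomial rate. With varying designs it can at best square it.

Some gaps remain. We have not determined the logarithmic factors in Theorems 1 and 2, or the exact order at $\beta=r$ in Theorem 3. We do not know whether the restriction on $\beta$ for $d\ge4$ is needed. The tuning of (7) uses $\beta$, $B$, and $\mu$, and we have not studied its finite-sample behavior.

## APPENDIX: PROOFS

Let $f_*(x)$ be the density proportional to $(1+|x|^2)^{-d}$. Let $\psi$ be a real, even Schwartz function with $\psi(0)=1$ and spectrum in $\{1\le|t|\le2\}$. The letter $\delta$ denotes a sufficiently small positive constant.

All lower bounds use responses in $\{-1,1\}$. For a design $f$, the density of $(X,Y)$ is then $(f+ymf)/2$. We use the two-point bound (Tsybakov 2009, thm. 2.2): if the $\chi^2$ divergence between the laws of the sample in two models is bounded, then the minimax risk is at least a constant times the difference between their values of $m(0)$.

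If $V$ is uniform on the unit sphere and $b_2,\dots,b_d>0$, then

$$P(|V_i|\le b_i,\ i=2,\dots,d)\asymp\prod_{i=2}^d\min(1,b_i). \tag{A.1}$$

To see this, write $V=Z/|Z|$ with $Z$ standard normal. The event contains $\{|Z_1|\ge1,\ |Z_i|\le b_i\text{ for }i\ge2\}$. Its intersection with the independent event $\{|Z|\le1\}$ is contained in $\{|Z_i|\le b_i\text{ for }i\ge2\}$.

**Lemma A.1.** In the setting of Section 3.1, assume Condition A and $T\le(2L)^{\beta+2}$. Put

$$N=n\mu(\mathcal E)e^{-25d\rho^2},\qquad \Gamma=L^{2\beta+d}(T/L)^{d(d-1)/2}/N.$$

Then

$$\Big\{E\Big|\hat M(k)-\int km\Big|^2\Big\}^{1/2}\le C\Big(\frac{T^d}{vN}\Big)^{1/2}+\frac{C(1+\Gamma)}{v(TL)^\beta}.$$

*Proof. Kernel bounds.* We have $\bar G(t)=E\prod_i\chi(|t|V_i/L_i)$. For $T/2\le|t|\le2T$, (A.1) gives $\bar G(t)\ge cv$. The $p$th derivative of the product with respect to $|t|$ is $O(T^{-p})$, and it vanishes unless $|V_i|\le6L_i/T$ for all $i$. Hence the $p$th radial derivative of $\bar G$ is $O(vT^{-p})$. If $L=T$, then $\bar G=v=1$ on the whole ball $|t|\le2T$.

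In either case $vk^{\rm ft}(Tt)/\bar G(Tt)$ has bounded derivatives of every order and vanishes for $|t|>2$. Therefore $vk_O$ is the convolution of two functions. The first is bounded by $C_pT^d(1+T|x|)^{-p}$ for every $p$. The second is $\prod_iL_i\check\chi\{L_i(O'x)_i\}$, where $\check\chi^{\rm ft}=\chi$. Young's inequality with polynomial weights, followed by integration over $\mathcal O_\alpha$, gives for every $p$

$$\int|k_\alpha|(1+L|x|)^p\le C_p\frac{w_\alpha}{v},\qquad \int k_\alpha^2(1+|x|)^p\le C_p\frac{w_\alpha^2T^d}{v}. \tag{A.2}$$

*Variances.* Suppose that $I_{j\alpha}=1$. If $t$ lies in the spectrum of $k_\alpha$, then $|(O_j't)_i|\le3L_i+2L\le5L_i$, and so $t'\Sigma_jt\le25d\rho^2$. The same bound holds for $|t|\le2L$. Multiplication by a polynomial does not enlarge a spectrum. By (A2) and Parseval's identity, every $g$ used in the procedure therefore satisfies

$$\frac1{n'}E\Big\{\frac{I_{j\alpha}Y_j^eg_{\Sigma_j}(W_j)}{\mu(\mathcal E)w_\alpha}\Big\}^2\le\frac{C\|g\|_2^2}{Nw_\alpha}. \tag{A.3}$$

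The pilots have bounded coefficients, and each observation belongs to at most one group. By (A.2) and (A.3), the variance of (6) given the pilots is at most $CT^d/(vN)$.

*Pilots.* By (3) and (A.3), each estimated derivative of order $|\gamma|$ has mean squared error at most $C(1+\Gamma)L^{2|\gamma|-2\beta}$. Truncation does not increase the error. On the truncated range, the quotient rule is a Lipschitz function of the derivatives of equal or lower order. Hence, for $|\gamma|\le\ell$,

$$|\partial^\gamma(P_\alpha-m)(0)|\le D_\alpha L^{|\gamma|-\beta},\qquad |\partial^\gamma(Q_\alpha-1/f_\alpha)(0)|\le D_\alpha'L^{|\gamma|-\beta}, \tag{A.4}$$

where $D_\alpha,D_\alpha'\ge1$ are independent random variables with second moments at most $C(1+\Gamma)$.

*Bias.* Given the pilots, the bias of (6) is $\sum_\alpha\int k_\alpha r_\alpha$, where $r_\alpha=(m-P_\alpha)(Q_\alpha f_\alpha-1)$. We claim that

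$$\Big|\int k_\alpha r_\alpha\Big|\le CD_\alpha D_\alpha'\frac{w_\alpha}{v(TL)^\beta}. \tag{A.5}$$

Using a smooth cutoff, alter $m$ and $f_\alpha$ on $|x|>1/2$ so that (A1) holds on all of $\mathbb R^d$, with a larger constant. This changes $r_\alpha$ by at most $C(1+|x|)^{2\ell}1(|x|>1/2)$. By (A.2), it changes the integral by $O(w_\alpha v^{-1}L^{-p})$ for every $p$. Since $T\le(2L)^{\beta+2}$, it suffices to prove (A.5) for the altered functions.

By (A.4) and Taylor's formula, $L^\beta(m-P_\alpha)(\cdot/L)$ has Hölder norm at most $CD_\alpha R^\beta$ on the centered ball of radius $R\ge1$. The same holds for $L^\beta(Q_\alpha-1/f_\alpha)(\cdot/L)$ with $D_\alpha'$. The function $f_\alpha(\cdot/L)$ has bounded Hölder norm. The product of the three is $L^{2\beta}r_\alpha(\cdot/L)$, which thus has Hölder norm at most $CD_\alpha D_\alpha'R^{2\beta}$ on that ball. In particular,

$$|r_\alpha(x)|\le CD_\alpha D_\alpha'L^{-2\beta}(1+L|x|)^{2\beta}.$$

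Together with (A.2), this proves (A.5) when $L=T$.

If $L<T$, put $\zeta=K_{2T}-K_{T/4}$. Then $k_\alpha=k_\alpha*\zeta$, and all moments of $\zeta$ vanish. The Hölder bound shows that $r_\alpha(x+y)$ differs from its Taylor polynomial at $x$ by at most

$$CD_\alpha D_\alpha'L^{-\beta}|y|^\beta(1+L|x|+L|y|)^{2\beta}.$$

Consequently,

$$\Big|\int\zeta(y)r_\alpha(x+y)\,dy\Big|\le CD_\alpha D_\alpha'(TL)^{-\beta}(1+L|x|)^{2\beta}.$$

Integrating against $|k_\alpha(x)|$ proves (A.5). The lemma follows because $\sum_\alpha w_\alpha=1$ and $\{E(D_\alpha D_\alpha')^2\}^{1/2}\le C(1+\Gamma)$. ∎

The next lemma supplies the frequencies of the ripples. In every direction, one of them is well separated from all the others, at all scales.

**Lemma A.2.** There exist $\xi_1,\dots,\xi_{3d}\in\mathbb R^d$ and $q>1$ with the following property. For every unit vector $\theta$, writing $z_l=|\xi_l\cdot\theta|$, there is an index $l$ such that $z_l\ge1$ and

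$$|z_l-q^iz_{l'}|\ge1\quad\text{for all }(i,l')\in\mathbb Z\times\{1,\dots,3d\}\text{ with }(i,l')\ne(0,l).$$

*Proof.* Consider the vectors in $\mathbb R^{3d}$ whose coordinates take at most $2d$ distinct nonzero absolute values. They lie in finitely many subspaces of dimension at most $2d$. Choose a $3d\times d$ matrix of rank $d$ whose range meets each of these subspaces only at 0, and let the $\xi_l$ be its rows.

For every $\theta$, the $z_l$ then take at least $2d+1$ distinct nonzero values. So at most $d-1$ of them vanish, and at least $d$ are nonzero and not repeated. By compactness of the sphere, we can rescale the $\xi_l$ so that two statements hold for every $\theta$. First, at most $d-1$ of the $z_l$ are below 3. Second, at least $d$ indices, which we call isolated, satisfy $z_l\ge3$ and $|z_l-z_{l'}|\ge3$ for all $l'\ne l$.

Put $q=1+\max_l|\xi_l|$, so that isolated values lie in $[3,q-1]$. The required inequality can fail for an isolated $l$ only if $i\ne0$ and $q^iz_{l'}\in(2,q)$. This forces $i>0$ and $z_{l'}<3$. Each such $l'$ has at most one such $i$, and this pair excludes at most one isolated index. At most $d-1$ isolated indices are excluded, so one remains. ∎

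**Lemma A.3.** Consider two models (5) with responses in $\{-1,1\}$. Model 0 has regression function $m_0$ and designs $f_*-u_\Sigma$. Model 1 has regression function $m_1=m_0+\Delta/f_*$ and the common design $f_*$. Assume that $|m_0|,|m_1|\le1/2$ and that $u_\Sigma$ and $\Delta+m_0u_\Sigma$ are Schwartz functions. Given $\Sigma$, the $\chi^2$ divergence of the law of $(W,Y)$ in model 0 from its law in model 1 satisfies

$$\chi^2(\Sigma)\le C\sum_{g\in\{u_\Sigma,\ \Delta+m_0u_\Sigma\}}\ \sum_{|\gamma|\le d}\int|\partial^\gamma g^{\rm ft}(t)|^2e^{-t'\Sigma t/2}\,dt.$$

*Proof.* The two densities of $(X,Y)$ differ by $\{u_\Sigma+y(\Delta+m_0u_\Sigma)\}/2$. Since $s_d\le1$, the density of $(W,Y)$ in model 1 is at least $cf_*(w)$. Moreover, $1/f_*(w)\asymp\sum_{|\gamma|\le d}w^{2\gamma}$. Now apply Parseval's identity, the product rule, and the bound $|\partial^\gamma e^{-t'\Sigma t/2}|\le Ce^{-t'\Sigma t/4}$. ∎

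**Lemma A.4.** Put $\lambda=(2\log n)^{1/2}$. Suppose that

$$T\ge1,\qquad T^{-2\beta}\le\varepsilon\le(\lambda/T)^\beta,\qquad \varepsilon^2J_n(\varepsilon,T)\le T^d.$$

Let $\mathcal M$ be the set of matrices that satisfy $s_1\le1/T$ but are not usable. Let $b\in(0,1]$ be such that $s_d\ge b$ almost surely on $\mathcal M$; the choice $b=1/T$ is always allowed. Then

$$R_n\ge\frac{c\,\varepsilon}{\lambda^{2\beta}\log(2/b)}.$$

*Proof.* If $s_d\le1/T$, then $v_T=1$ and $s_d^\beta\le T^{-\beta}\le\varepsilon T^\beta$, so $\Sigma$ is usable. Thus $s_d>1/T$ on $\mathcal M$.

*The two models.* Let $\mathcal K=\{i\in\mathbb Z:3\lambda\le q^i<3q\lambda/b\}$, so that $1\le|\mathcal K|\le C\log(2/b)$. Define

$$m_0(x)=\frac1{12d|\mathcal K|}\sum_{i\in\mathcal K}\sum_{l=1}^{3d}q^{-i\beta}\cos(q^i\xi_l\cdot x),\qquad \Delta(x)=a\psi(\lambda Tx),\qquad a=\frac{\delta\varepsilon}{|\mathcal K|\lambda^{2\beta}}.$$

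Put $u_\Sigma=0$ for $\Sigma\notin\mathcal M$. For $\Sigma\in\mathcal M$, let $\theta$ be a unit eigenvector for $s_d^2$ and let $l$ be the index from Lemma A.2, both chosen measurably. Let $\omega=q^i$, $i\in\mathcal K$, satisfy $3\lambda/s_d\le\omega<3q\lambda/s_d$. Define

$$\Delta_\Sigma^{\rm ft}(t)=\Delta^{\rm ft}(t)K^{\rm ft}(\Sigma^{1/2}t/\lambda),\qquad u_\Sigma(x)=-24d|\mathcal K|\,\omega^\beta\Delta_\Sigma(x)\cos(\omega\xi_l\cdot x).$$

We use these functions in the two models of Lemma A.3.

*Condition A.* We have $|m_0|\le1/4$, and the Hölder norm of $m_0$ is bounded. Since $a\le\delta(\lambda T)^{-\beta}$, the Hölder norm of $\Delta$ is at most $C\delta$, and $|\Delta|\le C\delta f_*$.

Every derivative of $\Delta_\Sigma^{\rm ft}$ is $O\{a(\lambda T)^{-d}\}$. Its support has volume at most $C\prod_i\min(\lambda T,\lambda/s_i)=C(\lambda T)^dv_T$. Fourier inversion and integration by parts give $|\Delta_\Sigma|\le Cav_Tf_*$. On $\mathcal M$ we have $v_Ts_d^{-\beta}<(\varepsilon T^\beta)^{-1}$, and so

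$$|u_\Sigma|\le C|\mathcal K|(\lambda/s_d)^\beta av_Tf_*\le C\delta(\lambda T)^{-\beta}f_*. \tag{A.6}$$

Because $s_d>1/T$, the spectrum of $u_\Sigma$ lies in $\{|t|\le C\lambda T\}$. By Bernstein's inequality, its Hölder norm is at most $C\delta$. We show next that this spectrum avoids the origin, so that $\int u_\Sigma=0$. For small $\delta$, both models are therefore well defined and satisfy Condition A and the assumptions of Lemma A.3.

*Matrices that are not usable.* We claim that for these matrices the spectra of $u_\Sigma$ and $\Delta+m_0u_\Sigma$ lie in

$$\mathcal H=\{t:|\Sigma^{1/2}t|\ge\lambda\}.$$

If $s_1>1/T$, this holds because $u_\Sigma=0$ and $|t|\ge\lambda T$ on the spectrum of $\Delta$.

Let $\Sigma\in\mathcal M$. The spectrum of $\Delta-\Delta_\Sigma$ lies in $\mathcal H$, and $|\Sigma^{1/2}t|\le2\lambda$ on the spectrum of $\Delta_\Sigma$. If $|\tau\cdot\theta|\ge\omega$, then $|\Sigma^{1/2}\tau|\ge s_d\omega\ge3\lambda$, so $\Delta_\Sigma(x)\cos(\tau\cdot x)$ has its spectrum in $\mathcal H$. This applies to $u_\Sigma$.

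Expanding the products of cosines shows that $m_0u_\Sigma$ equals $-\Delta_\Sigma$ plus a linear combination of functions $\Delta_\Sigma(x)\cos(\tau\cdot x)$. Here either $\tau=2\omega\xi_l$, or $\tau=\omega\xi_l\pm q^{i'}\xi_{l'}$ with $(i',l')\ne(i,l)$. By Lemma A.2, $|\tau\cdot\theta|\ge\omega$ in each case. This proves the claim.

Both functions $g$ in Lemma A.3 satisfy $|g|\le C\delta f_*$. By Parseval's identity,

$$\chi^2(\Sigma)\le Ce^{-\lambda^2/2}\sum_g\int g^2/f_*\le C\delta^2/n.$$

*Usable matrices.* Here $u_\Sigma=0$, and Lemma A.3 gives

$$\chi^2(\Sigma)\le Ca^2(\lambda T)^{-2d}\prod_i\min(\lambda T,1/s_i)\le C\delta^2\varepsilon^2T^{-d}v_T(\Sigma).$$

Combining the two cases,

$$nE\chi^2(\Sigma)\le C\delta^2\{1+\varepsilon^2T^{-d}J_n(\varepsilon,T)\}\le C.$$

The divergence for the sample is $\{1+E\chi^2(\Sigma)\}^n-1$, which is bounded. Since $m_1(0)-m_0(0)=a/f_*(0)$, the two-point bound completes the proof. ∎

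### Proof of Proposition 1

We have $E\{g_j(W_j)\mid X_j,Y_j\}=K_T(X_j)$. Hence $ES_e=\int K_Tm^e\bar f$, where $\bar f=\sum_jw_jf_j/\sum_jw_j$ satisfies Condition A. By (3), this equals $(m^e\bar f)(0)+O(T^{-\beta})$. By (A2) and Parseval's identity, $E\{Y_j^eg_j(W_j)\}^2\le CT/w_j$, so ${\rm var}\,S_e\le CT/\sum_jw_j$. Finally,

$$|\tilde m-m(0)|\le B|S_1-(m\bar f)(0)|+B^2|S_0-\bar f(0)|.\qquad ∎$$

### Proof of Proposition 2

Choose smooth, even functions $\chi_1,\chi_2\ge0$ that vanish at 0, equal 1 for large $|t|$, and have no other common zero. Require also that $\chi_1=0$ on $[1,2]$ and $\chi_2=0$ on $[3,7]$. Put

$$\varphi^{(i)}(t)=(1-|t|)_+e^{-t^2/2}+\delta\chi_i(t)/(1+t^2),\qquad i=1,2.$$

The first term is the transform of the convolution of the Fejér and normal densities, which is at least $c/(1+x^2)$. The inverse transform of $\chi_i(t)/(1+t^2)$ is a Laplace density plus a Schwartz function. So for small $\delta$, each $\varphi^{(i)}$ is the characteristic function of a symmetric density. Also $\varphi^{(1)}+\varphi^{(2)}\ge c/(1+t^2)$.

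Give the first observation a Laplace error, and let the others alternate between $\varphi^{(1)}$ and $\varphi^{(2)}$. The stated bound on (2) follows.

Let $u=\delta\psi$, $m_0(x)=\cos(5x)/4$, and $m_1=m_0(1-u/f_*)$. Model 1 has regression function $m_1$ and all designs equal to $f_*$. Model 0 has regression function $m_0$, design $f_*-u$ for errors of the first type, and design $f_*$ otherwise.

For errors of the first type, $mf$ is the same in both models. The designs differ by $u$, and $\varphi^{(1)}$ vanishes on the spectrum of $u$. For errors of the second type, the designs agree. The functions $mf$ differ by $m_0u$, whose spectrum lies in $\{3\le|t|\le7\}$, where $\varphi^{(2)}$ vanishes.

Hence every observation after the first has the same law in both models. The likelihood ratio of the first is bounded above and below. Since $m_0(0)\ne m_1(0)$, no estimator is consistent in both models. ∎

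### Proof of Proposition 3

Use (4) with $w_j=1$ and $g_j^{\rm ft}(t)=K^{\rm ft}(t/T)e^{-t'\Sigma_jt/2}/\Phi(t)$. For a common design $f$, we have $ES_e=\int K_Tm^ef$ and

$${\rm var}\,S_e\le\frac Cn\int_{|t|\le2T}\frac{dt}{\Phi(t)}\le\frac{CT^{d+\nu}}n.$$

Taking $T=n^{1/(2\beta+d+\nu)}$ gives the upper bound. For the lower bound, use Lemma A.3 with $m_0=0$, $u_\Sigma=0$, and $\Delta(x)=\delta T^{-\beta}\psi(Tx)$. It gives $nE\chi^2(\Sigma)\le CnT^{-2\beta-d-\nu}=C$. ∎

### Proof of Theorem 1

To prove part (a), we may assume that $\varepsilon=2\varepsilon_n\le1$, since otherwise the estimator 0 suffices. By (9),

$$\varepsilon^2J_n(\varepsilon,T)>T^d\quad\text{for all }T\in[\varepsilon^{-1/(2\beta)},\varepsilon^{-1/\beta}].$$

Since $J_n\le n$, every such $T$ is at most $n^{1/d}$. In (7), take $\rho=1$, $T_0=\varepsilon^{-1/(2\beta)}$, and $I$ maximal with $T_I\le\varepsilon^{-1/\beta}$. There are $O(\log n)$ terms, and $|\int K_{T_I}m-m(0)|\le C\varepsilon$ by (3).

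Fix one of these values $T$. To each usable $\Sigma$ assign a vector $(L_1,\dots,L_d)$ as follows. Put $L_i=T$ if $s_i\le1/T$. Otherwise let $L_i$ be the largest power of 2 not exceeding $1/s_i$. Then $L_1=T$, $\Sigma\in\mathcal E$, and $v\le v_T(\Sigma)\le2^dv$. At most $C\Lambda$ vectors occur, where $\Lambda=(\log n)^{d-1}$. Hence one of them satisfies

$$vN\ge cJ_n(\varepsilon,T)/\Lambda\ge cT^d/(\varepsilon^2\Lambda). \tag{A.7}$$

We use this vector. At $T=T_0$, (8) forces $s_d\le1/T$, so $L=T$, as the first term of (7) requires.

If $L=T$, then $v^{-1}(TL)^{-\beta}=T^{-2\beta}\le\varepsilon$. If $L<T$, then the vector comes from a usable matrix with $s_d>1/(2L)$, and (8) gives $v^{-1}(TL)^{-\beta}\le C\varepsilon$. In this case we also have $s_d^\beta\le v_T\le(Ts_d)^{-1}$, so $T\le(2L)^{\beta+1}$. Lemma A.1 therefore applies in both cases.

From (A.7), $\varepsilon\le T^{-\beta}$, and $v\le L/T$, we obtain

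$$\Gamma\le C\Lambda(L/T)^{2\beta+d+1-d(d-1)/2}\le C\Lambda,$$

where the last step uses $4\beta\ge d^2-3d-2$. Each term of (7) thus has root mean squared error at most $C\varepsilon\Lambda$. Summing over the terms proves part (a).

To prove part (b), note that $J_n\le n$ implies $\varepsilon_n\ge n^{-\beta/(2\beta+d)}$. Choose $\varepsilon\ge\varepsilon_n/2$ and $T$ that satisfy the conditions in (9). Then $\log(2T)\le C\log n$, and Lemma A.4 with $b=1/T$ gives the result. ∎

### Proof of Theorem 2

Let $\Sigma_0$ have the untruncated Wishart law, and put $A=(I_d+2tt')^{-1/2}$. A change of variables in the normal vectors that generate $\Sigma_0$ gives

$$E\{e^{-t'\Sigma_0t}1(\|\Sigma_0\|\le1)\}=(1+2|t|^2)^{-\nu/2}P(\|A\Sigma_0A\|\le1).$$

Since $\|A\|\le1$, the last probability is at least $P(\|\Sigma_0\|\le1)$. So $\Phi(t)\asymp(1+|t|)^{-\nu}$, and Proposition 3 gives $R_n^0$.

Under $\mu$, the density of $(s_1,\dots,s_d)$ is comparable to $\prod_is_i^{\nu-d}\prod_{i<j}(s_j^2-s_i^2)$ (Muirhead 1982, sec. 3.2). For $1=x_1\le\dots\le x_d\le T$, it follows that

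$$\mu(s_i\le x_i/T\text{ for all }i)\prod_ix_i^{-1}\asymp T^{-\nu d}\prod_ix_i^{\nu-d+2i-2}. \tag{A.8}$$

For the upper bound in (A.8), use $s_j^2-s_i^2\le s_j^2$. For the lower bound, restrict $s_i$ to lie between $4^{i-d}x_i/(2T)$ and $4^{i-d}x_i/T$.

Put $y_r=x_{d-r+1}/x_{d-r}\ge1$ for $1\le r\le d-1$. Then

$$\prod_ix_i^{\nu-d+2i-2}=\prod_ry_r^{r(\nu+d-r-1)},\qquad x_d^\beta\prod_ix_i=\prod_ry_r^{r+\beta}.$$

The first product is at most the $H$th power of the second. Equality holds if $y_r=1$ except at an index that attains $H$.

Let $T$ lie in the range in (9), so that $1\le\varepsilon T^{2\beta}\le T^\beta$. In the equality case we can choose the $x_i\le T$ with $x_d^\beta\prod_ix_i=\varepsilon T^{2\beta}$; for $d=1$ we simply take $x_1=1$. Every matrix in the event in (A.8) is then usable and has $v_T\ge\prod_ix_i^{-1}$.

Conversely, divide the usable matrices into classes as in the proof of Theorem 1(a), and put $x_i=T/L_i$. There are at most $C(\log 2T)^{d-1}$ classes, and each satisfies $x_d^\beta\prod_ix_i\le C\varepsilon T^{2\beta}$. Together these observations give

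$$c\le\frac{J_n(\varepsilon,T)}{nT^{-\nu d}(\varepsilon T^{2\beta})^H}\le C(\log2T)^{d-1}.$$

Up to these factors, $\varepsilon^2J_n/T^d$ equals $n\varepsilon^{2+H}T^{2\beta H-d(\nu+1)}$. This is a power of $T$, so its minimum is attained at $T=\varepsilon^{-1/\beta}$ or at $T=\varepsilon^{-1/(2\beta)}$. The minimum equals $n\varepsilon^{2+\kappa/\beta}$. Hence

$$n^{-\beta/(2\beta+\kappa)}(\log n)^{-C}\le\varepsilon_n\le Cn^{-\beta/(2\beta+\kappa)},$$

and Theorem 1 gives the bounds on $R_n$.

If $d=1$, then $H=0$ and $\kappa=\nu+1$. If $d\ge2$, then $\nu\ge d$ gives $\beta H<\max_rr(\nu+d-r-1)=(d-1)\nu$, and so $\kappa>d+\nu$. ∎

### Proof of Theorem 3

Let $s_+$ be the smallest nonzero $s_i$. By (A.1), $P(V'SV\le x^2)\asymp\min(1,x^r)$. Integration gives $\Phi(t)\asymp(1+|t|)^{-r}$, and Proposition 3 gives $R_n^0$.

For the upper bound on $R_n$, take $\rho=L=T_0=\{\log n/(50d)\}^{1/2}$. In the band at frequency $T$, put $L_i=T$ for $i\le d-r$ and $L_i=L$ otherwise. Let $I$ be maximal with $T_I\le L^{1+\min(1,\beta/r)}$. Then $\mu(\mathcal E)=1$, $N=n^{1/2}$, $v=(L/T)^r$, and $T\le L^2$. In Lemma A.1, $\Gamma\to0$ and the first term is $O(n^{-1/5})$. The root mean squared error of (7) is therefore at most

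$$CT_I^{-\beta}+CL^{-2\beta}\sum_{i=0}^I2^{i(r-\beta)}+O(n^{-1/6}).$$

This is $O(L^{-2\beta})$ if $\beta>r$, $O(L^{-2\beta}\log L)$ if $\beta=r$, and $O(L^{-\beta-\beta^2/r})$ if $\beta<r$.

For the lower bound, apply Lemma A.4 with the constant $b=s_d$. If $\beta\ge r$, take $T=2/s_d$ and $\varepsilon=T^{-2\beta}$. No matrix is usable, so $J_n=0$ and $R_n\ge c\lambda^{-2\beta}$.

If $\beta<r$, take $T=\lambda^{\beta/r}$ and $\varepsilon=\tfrac12s_d^\beta s_+^r(\lambda/T)^\beta$. Then $\varepsilon\ge T^{-2\beta}$ for large $n$. Since $v_T\le(Ts_+)^{-r}$, we have $\varepsilon T^\beta v_T\le s_d^\beta/2$, and again no matrix is usable. Hence $R_n\ge c\varepsilon\lambda^{-2\beta}\ge c\lambda^{-\beta-\beta^2/r}$. ∎
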